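# Moral Hazard under Ambiguity: the Limits of Static Option Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Principal–Agent model of Mastrolia and Possamaï, optimal contracts use the quadratic variation of the output. We determine how much is lost by using instead a static portfolio of Lipschitz European claims of arbitrary maturities. We work with exponential utilities, effort cost $ka^2/2$, constant ambiguity intervals, and an Agent who follows his dynamic programming feedback.

If the intervals meet and their upper ends differ, the loss grows linearly with the horizon $T$. This holds for unconstrained effort and for effort in $[0,a_{\max}]$ with $a_{\max}\ge1/k$. For unconstrained effort, when the intervals meet or the initial output has a bounded density, we find three regimes governed by an explicit variance threshold. Below it, options improve on shares by $\kappa\log T+O(1)$, with $\kappa$ explicit. If the Principal's interval contains the threshold, we find the exact growth rate. If it lies above, the value is infinite. Finally, for unconstrained effort and single priors satisfying an explicit inequality, claims on the terminal output alone have unbounded value.

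## 1 Introduction

Managers are commonly paid in shares and options. Holmström and Milgrom [14] showed that shares suffice when both parties have exponential utility and agree on the volatility of the output. Mastrolia and Possamaï [16] let each party guard against the worst variance in an interval of his or her own. When the intervals meet, their optimal contract is linear in the output $B_T$ and its quadratic variation $\langle B\rangle_T$. When they are disjoint, the problem degenerates: bets on $\langle B\rangle_T$ give the Principal an unbounded certainty equivalent. The quadratic variation plays a similar part in Sung [19] and in Hernández Santibáñez and Mastrolia [13].

Can these results be obtained with ordinary instruments? The remark on implementability in [16, Section 4.3.2] relates the quadratic variation to log contracts and stock options. Citing numerical work of Aïd, Possamaï and Touzi (see [2]), it also conjectures that little is lost when the squared output is used in its place.

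We examine the static form of this proposal in the non-learning model of [16], with cost $ka^2/2$. We allow every contract
$$
\xi=\sum_{i=1}^nf_i(B_{t_i})+\int_0^Tg(t,B_t)\,dt \tag{1.1}
$$
with Lipschitz payoffs. There is no bound on the number of maturities or on the size of the positions. This class contains all finite portfolios of calls and puts, and all Lipschitz truncations of $B_T^2$.

Our first conclusion is negative. If the intervals meet and their upper ends differ, the best contract (1.1) loses an amount proportional to $T$ for large $T$ (Theorem 4.4). This holds for unconstrained effort, and for effort in $[0,a_{\max}]$ with $a_{\max}\ge1/k$.

For unconstrained effort we find matching upper and lower bounds. We assume here that the intervals meet or that $B_0$ has a bounded density. Let $R_A,R_P$ be the risk aversions and $\alpha$ the largest variance considered by the Agent. Set
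$$
\Theta(\alpha):=\alpha\,\frac{2+kR_P\alpha}{1-kR_A\alpha}\quad\text{if }kR_A\alpha<1,\qquad \Theta(\alpha):=+\infty\quad\text{otherwise}.
$$
Theorems 4.1 and 4.3 give three regimes.

- If the Principal's interval lies below $\Theta$, options add $\kappa\log T+O(1)$ to the value of shares, with $\kappa$ explicit.
- If it contains $\Theta$, the growth rate is that of shares for a Principal whose worst variance is $\Theta$.
- If it lies above $\Theta$, the problem degenerates.

Degeneracy can occur even with a single observation. For unconstrained effort and single priors satisfying an explicit inequality, the contracts $\varepsilon\sum_{j\le n}\cos(N_jB_T)$ have unbounded value for suitable $\varepsilon$ and $N_j$ (Theorem 4.2).

Section 2 presents the model. Section 3 proves the upper bound, and Section 4 constructs the contracts and derives the main theorems. Section 5 discusses earlier work and what remains open. Three proofs are deferred to the Appendix.

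## 2 The model

### 2.1 The stochastic basis

Let $B$ be the canonical process on $C([0,T],\mathbb R)$, and let $\nu$ be a compactly supported probability measure. The case treated in [16] is $\nu=\delta_0$. For $\Psi=A,P$, fix $D_\Psi=[\underline\alpha^\Psi,\overline\alpha^\Psi]\subset(0,\infty)$. Let $\mathcal P_\Psi$ be the set of laws under which $B$ is a martingale with $B_0\sim\nu$ and $d\langle B\rangle_t=\widehat\alpha_tdt$, where $\widehat\alpha_t\in D_\Psi$.

An effort is a bounded predictable process $a$ with values in $I$, where
$$
I=\mathbb R\qquad\text{or}\qquad I=[0,a_{\max}],\quad a_{\max}\ge1/k .
$$
The second set is the one in the general model of [16]. The first gives the linear response $z/k$ used in the explicit solution of [16, Section 4.3.4]. We obtain $\mathcal P_\Psi^a$ from $\mathcal P_\Psi$ by adding the drift $a$ through Girsanov's theorem.

Let $a^\star(z)$ be the projection of $z/k$ on $I$, and put
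$$
H(z):=za^\star(z)-\frac k2a^\star(z)^2,\qquad G_\Psi(\gamma):=\frac12\min_{\alpha\in D_\Psi}\alpha\gamma .
$$

### 2.2 The contracting problem with static portfolios

A *static portfolio* is a contract (1.1) in which $0=t_0<t_1<\dots<t_n=T$, each $f_i$ is Lipschitz, and $g$ is locally Lipschitz on $[0,T]\times\mathbb R$ and Lipschitz in $x$ uniformly in $t$. We write $\xi_{(s,t]}$ for the part accrued during $(s,t]$. The certainty equivalents of the two parties are
$$
C_A(\xi,a):=-\frac1{R_A}\log\sup_{\mathbb P\in\mathcal P_A^a}\mathbb E^{\mathbb P}\Big[e^{-R_A(\xi-\int_0^T\frac k2a_t^2dt)}\Big],
$$
$$
C_P(\xi,a):=-\frac1{R_P}\log\sup_{\mathbb P\in\mathcal P_P^a}\mathbb E^{\mathbb P}\big[e^{-R_P(B_T-\xi)}\big].
$$

The next result is the Markovian form of the Agent's solution in [16, Section 4.1]. A proof is in the Appendix.

**Proposition 2.1.** *For every static portfolio, the problem*
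$$
u_t+G_A(u_{xx}-R_Au_x^2)+H(u_x)+g=0,\qquad u(t_i-,\cdot)=u(t_i,\cdot)+f_i,\qquad u(T,\cdot)=0 \tag{2.1}
$$
*has a unique solution which is uniformly Lipschitz in $x$, is $C^{1,2}$ on each strip $[t_{i-1},t_i)\times\mathbb R$, and extends continuously to its closure. The feedback $a^\xi_t:=a^\star(u_x(t,B_t))$ is optimal for the Agent from every starting point, and*
$$
C_A(\xi,a^\xi)=-\frac1{R_A}\log\int e^{-R_Au(0,x)}\nu(dx).
$$

We always take $a^\xi$ as the Agent's response. In particular, he keeps his beliefs and continues to optimise after observing a variance outside $D_A$. Define
$$
\mathcal V(\xi):=C_A(\xi,a^\xi)+C_P(\xi,a^\xi),\qquad \mathcal V_T:=\sup_{\xi\text{ static}}\mathcal V(\xi).
$$
Adding a constant to $\xi$ does not change $\mathcal V(\xi)$. If the Agent's reservation certainty equivalent is $R_0$, the Principal's optimal utility is therefore $-e^{-R_P(\mathcal V_T-R_0)}$. Degeneracy means $\mathcal V_T=+\infty$.

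The upper bounds require the following condition, which cannot simply be dropped (Remark 4.1).

**Assumption 2.1.** *Either $D_A\cap D_P\neq\emptyset$, or $\nu$ has a bounded density.*

Unless stated otherwise, constants $C$ depend neither on $T$ nor on the contract.

### 2.3 Two benchmarks

Given a variance $\alpha$ for the Agent and a variance $\beta$ for the Principal, set
$$
F^I(z,w):=H(z)-\frac{R_A\alpha}2z^2+a^\star(z)w-\frac{R_P\beta}2w^2,
$$
$$
c:=\frac1k-R_A\alpha,\qquad m:=\frac1k+R_A\alpha+R_P\beta .
$$
For $I=\mathbb R$, this is the quadratic form $F(z,w):=\frac c2z^2+\frac1kzw-\frac{R_P\beta}2w^2$. The maximiser and the maximum of $F(z,1-z)$ are
$$
z^\star:=\frac{1/k+R_P\beta}m\in(0,1),\qquad L(\alpha,\beta):=\frac{k^{-2}+R_P\beta c}{2m}.
$$
Since $0<z^\star<1$, the function $L$ is strictly decreasing in each variable. The two partial derivatives of $F$ agree at $(z^\star,1-z^\star)$, and by Euler's identity they equal $2L$. Hence
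$$
F(z^\star+\zeta,1-z^\star+\omega)=L+2L(\zeta+\omega)+F(\zeta,\omega). \tag{2.2}
$$

Under a linear contract, each party's worst case is the upper end of that party's interval. The best linear contract thus has value $L(\overline\alpha^A,\overline\alpha^P)T+O(1)$.

Suppose that the intervals meet, and let $\alpha_*:=\overline\alpha^A\wedge\overline\alpha^P$. For $\nu=\delta_0$, the value found in [16, Section 4.3.4] is
$$
L(\alpha_*,\alpha_*)\,T. \tag{2.3}
$$
We only need the fact that it is attained. Take $z^\star B_T+\gamma\langle B\rangle_T$, with $z^\star$ computed at $(\alpha_*,\alpha_*)$. Choose $\gamma=R_A(z^\star)^2/2$ if $\alpha_*=\overline\alpha^P$, and $\gamma=-R_P(1-z^\star)^2/2$ otherwise. One party is then indifferent to the variance, and the other's worst case is $\alpha_*$. A general $\nu$ changes this value by a constant.

## 3 The upper bound: an energy estimate

When the two parties' equations are added, all payments cancel. If $\alpha\ne\beta$, however, the second-order terms do not combine into a diffusion operator acting on the total surplus. We therefore replace the maximum principle by an integral estimate.

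### 3.1 The joint Hamiltonian

Put
$$
b:=\frac\alpha k+\alpha\beta(R_A+R_P),\qquad d:=\beta\Big(\frac{2\alpha}k+R_P\alpha^2-c\beta\Big).
$$
Then $d\ge0$ exactly when $\beta\le\Theta(\alpha)$. In that case we define
$$
\kappa(\alpha,\beta):=\frac{(\beta-\alpha)^2}{4\big(b+\sqrt{md}\big)}.
$$
For $(z,w)\in\mathbb R^2$, write
$$
\zeta:=z-z^\star,\qquad \omega:=w-1+z^\star,\qquad X:=\zeta+\omega,\qquad Y:=\alpha\zeta+\beta\omega .
$$
We call $(\alpha,\beta)$ *dissipative with exponent $\lambda>0$* if there are $\eta>0$ and $\gamma\in\mathbb R$ such that
$$
F^I(z,w)\le L+2LX+\frac\lambda2XY-\eta(Y-\gamma X)^2\qquad\text{for all }(z,w). \tag{3.1}
$$

**Lemma 3.1.** *(i) If $\alpha=\beta$, then $F^I(z,w)\le L+2LX+CX^2$.*

*(ii) If $\alpha\ne\beta$ and $\beta\le\Theta(\alpha)$, then*
$$
F(\zeta,\omega)=\frac{XY}{4\kappa}-\frac{(\sqrt d\,X+\sqrt m\,Y)^2}{2(\beta-\alpha)^2}. \tag{3.2}
$$
*For $I=\mathbb R$, the pair is therefore dissipative with exponent $1/(2\kappa)$.*

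*(iii) For either effort set, the pair is dissipative with some exponent if*
$$
0<4\Big(\frac1k+R_P\beta\Big)|\beta-\alpha|<\beta(R_A\alpha+R_P\beta). \tag{3.3}
$$

*Proof.* For (ii), substitute $(\beta-\alpha)\zeta=\beta X-Y$ and $(\beta-\alpha)\omega=Y-\alpha X$. This gives
$$
2(\beta-\alpha)^2F(\zeta,\omega)=2bXY-dX^2-mY^2,
$$
which is (3.2). Together with (2.2), it yields (3.1).

For the other statements, let $q:=1/k+R_P\beta$, $r:=R_A\alpha+R_P\beta$ and $\bar z:=ka^\star(z)$. The function $R_A\alpha z^2+R_P\beta(1-z)^2$ has its minimiser in $[0,1]\subset kI$, and $\bar z$ is the projection of $z$ on $kI$. Therefore
$$
F^I(z,1-z)\le F(\bar z,1-\bar z)-\frac r2(z-\bar z)^2=L-\frac m2(\bar z-z^\star)^2-\frac r2(z-\bar z)^2\le L-\frac r4\zeta^2 .
$$
Next,
$$
F^I(z,w)=F^I(z,1-z)+X\big(a^\star(z)-R_P\beta(1-z)\big)-\frac{R_P\beta}2X^2 .
$$
The coefficient of $X$ is $q$-Lipschitz in $z$ and equals $2L$ at $z^\star$. Hence
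$$
F^I(z,w)\le L+2LX+q|\zeta X|-\frac r4\zeta^2,
$$
which proves (i).

For (iii), take $\lambda:=2q/|\beta-\alpha|$. Since $Y=\beta X-(\beta-\alpha)\zeta$,
$$
F^I(z,w)-L-2LX-\frac\lambda2XY\le-\frac{\lambda\beta}2X^2+2q|\zeta X|-\frac r4\zeta^2 .
$$
By (3.3), the right side is negative definite in $(|\zeta|,|X|)$. It is thus at most $-\eta Y^2$ for some $\eta>0$. ∎

### 3.2 A bound for all portfolios

Fix a static portfolio and the solution $u$ of (2.1). For $\beta\in D_P$, define
$$
v^\beta(t,x):=-\frac1{R_P}\log\mathbb E_{t,x}\big[e^{-R_P(B_T-\xi_{(t,T]})}\big],\qquad S^\beta:=u+v^\beta-x,
$$
where $B$ has variance $\beta$ and drift $a^\star(u_x)$. This drift is bounded, and locally Hölder between the maturities. By the Feynman–Kac formula, $v=v^\beta$ has linear growth and solves there
$$
v_t+\frac\beta2(v_{xx}-R_Pv_x^2)+a^\star(u_x)v_x-g=0. \tag{3.4}
$$
The jumps of $u$ and $v$ at the maturities cancel. So $S=S^\beta$ is continuous, has linear growth, and vanishes at $T$. Adding (2.1) and (3.4) gives, for every $\alpha\in D_A$,
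$$
S_t+\frac12(\alpha u_{xx}+\beta v_{xx})+F^I(u_x,v_x)\ge0. \tag{3.5}
$$

**Lemma 3.2.** *Let $(\alpha,\beta)\in D_A\times D_P$ be dissipative with exponent $\lambda$. For $T\ge1$, $t\in[0,1]$ and $x_0\in\mathbb R$,*
$$
\int_{x_0}^{x_0+1}e^{\lambda S^\beta(t,x)}dx\le C\sqrt T\,e^{\lambda LT}.
$$

*Proof.* Evaluate $X$ and $Y$ at $(u_x,v_x)$, so that $X=S_x$ and $Y_x=\alpha u_{xx}+\beta v_{xx}$. Let $E:=Y-\gamma X$. For $y_0\in\mathbb R$, use the coordinate $y=x-y_0-2Lt$ and set $\Phi(t,y):=e^{\lambda(S(t,x)-L(T-t))}$. By (3.1) and (3.5),
$$
\Phi_t\ge-\frac\lambda2(\Phi Y)_y+\lambda\eta\Phi E^2=-\frac\gamma2\Phi_{yy}-\frac\lambda2(\Phi E)_y+\lambda\eta\Phi E^2 .
$$
Multiply by $\chi^2$, where $\chi$ is smooth and compactly supported in $y$. Integrate by parts and use $E\chi\chi_y+\eta E^2\chi^2\ge-\chi_y^2/(4\eta)$. Between the maturities, we get
$$
\frac d{dt}\int\Phi\chi^2dy\ge\int\Phi\Big[(\chi^2)_t-\frac\gamma2(\chi^2)_{yy}-\frac\lambda{4\eta}\chi_y^2\Big]dy .
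$$
No derivative of $\Phi$ remains on the right. Since $\Phi$ is continuous, the time-integrated inequality holds across the maturities. Since $\Phi$ grows at most exponentially, it extends by cut-off to
$$
\chi^2=\exp\Big(-\frac{y^2}{K(T+t)}\Big),\qquad K:=2|\gamma|+\frac\lambda{4\eta}.
$$
For this weight, the bracket equals
$$
\chi^2\Big[\frac{y^2}{K^2(T+t)^2}\Big(K-2\gamma-\frac\lambda{4\eta}\Big)+\frac\gamma{K(T+t)}\Big]\ge-\frac{\chi^2}{2T}.
$$
As $\Phi(T,\cdot)=1$, Gronwall's lemma gives $\int\Phi\chi^2dy\le\sqrt{2\pi eKT}$ at all times. We conclude because $\chi^2\ge e^{-1/K}$ for $y\in[0,1]$ and $y_0$ is arbitrary. ∎

**Proposition 3.1.** *Let Assumption 2.1 hold, let $T\ge1$, and let $(\alpha,\beta)\in D_A\times D_P$. If $\alpha=\beta$, then $\mathcal V_T\le LT+C$. If the pair is dissipative with exponent $\lambda$, then*
$$
\mathcal V_T\le L(\alpha,\beta)T+\frac1{2\lambda}\log T+C .
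$$

*Proof.* By Jensen's inequality,
$$
\mathcal V(\xi)\le\int\big(S^\beta(0,x)+x\big)\nu(dx). \tag{3.6}
$$

*Step 1: a common variance.* Let $\alpha_0\in D_A\cap D_P$ and $L_0:=L(\alpha_0,\alpha_0)$. Suppose that $v$ solves (3.4) with variance $\alpha_0$ on $[t,t']$, and that $S=u+v-x$ is continuous there with linear growth. By Lemma 3.1(i),
$$
S_t+\frac{\alpha_0}2S_{xx}+2L_0S_x+CS_x^2+L_0\ge0 .
$$
For $\lambda'\ge2C/\alpha_0$, the function $e^{\lambda'(S+L_0t)}$ is then a subsolution for $\partial_t+\frac{\alpha_0}2\partial_{xx}+2L_0\partial_x$. Itô's formula and localisation give
$$
e^{\lambda'S(t,x)}\le e^{\lambda'L_0(t'-t)}\,\mathbb E\big[e^{\lambda'S(t',x+N)}\big],\qquad N\sim\mathcal N\big(2L_0(t'-t),\alpha_0(t'-t)\big). \tag{3.7}
$$
In particular $S^{\alpha_0}(t,\cdot)\le L_0(T-t)$. With (3.6), this proves the first assertion.

*Step 2: a bounded density.* Put $M:=L(\alpha,\beta)T+\frac1{2\lambda}\log T$. If $\nu$ has a bounded density, Lemma 3.2 gives
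$$
\int S^\beta(0,\cdot)\,d\nu\le\frac1\lambda\log\int e^{\lambda S^\beta(0,\cdot)}d\nu\le M+C .
$$

*Step 3: intersecting intervals.* Fix $\alpha_0\in D_A\cap D_P$ and an integer $n$, and let $s_j:=1-2^{-j}$. Nature starts with variance $\alpha_0$. At each of the dates $s_1,\dots,s_n$, it switches permanently to $\beta$ if this lowers the Principal's continuation value.

Her value $\widehat v$ before switching is defined backwards. It equals $v^{\alpha_0}$ on $[s_n,T]$. For $t\in[s_{j-1},s_j)$, it is her certainty equivalent, under variance $\alpha_0$, of
$$
(\widehat v\wedge v^\beta)(s_j,B_{s_j})-\xi_{(t,s_j]}.
$$
The switching rule defines a measure in $\mathcal P_P^{a^\xi}$, so (3.6) also holds with $\widehat S:=u+\widehat v-x$.

Let $e_j:=\sup_x(\widehat S(s_j,x)-M)^+$. By Step 1, $e_n\le|L_0|T+|M|$. Fix $\lambda'>\lambda$ as in that step. At time $s_j$,
$$
e^{\lambda'(\widehat S\wedge S^\beta-M)}\le e^{(\lambda'-\lambda)e_j}\,e^{\lambda(S^\beta-M)} .
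$$
By Lemma 3.2, the last factor has integral at most $C$ on every unit interval. Its expectation under any Gaussian law of variance $\alpha_02^{-j}$ is thus at most $C2^{j/2}$. Applying (3.7) on $[s_{j-1},s_j]$ gives
$$
e_{j-1}\le\vartheta e_j+Cj,\qquad\vartheta:=1-\lambda/\lambda'\in(0,1).
$$
Hence $e_0\le\vartheta^n(|L_0|T+|M|)+C\sum_{j\ge1}j\vartheta^{j-1}$. Letting $n\to\infty$ yields $\mathcal V(\xi)\le M+C$. ∎

## 4 The value of static portfolios

### 4.1 Verification and barrier profiles

For smooth functions $u$ and $v$, set
$$
\mathcal H[u,v]:=G_A(u_{xx}-R_Au_x^2)+H(u_x)+G_P(v_{xx}-R_Pv_x^2)+a^\star(u_x)v_x .
$$

**Lemma 4.1.** *Let $u,v$ be smooth on $[0,T]\times\mathbb R$, with bounded derivatives of orders one to three. Suppose that*
$$
(u+v)_t+\mathcal H[u,v]\ge0,\qquad (u+v)(T,x)\le x .
$$
*Then $\mathcal V_T\ge\min_{\operatorname{supp}\nu}u(0,\cdot)+\min_{\operatorname{supp}\nu}v(0,\cdot)$.*

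*Proof.* Take $\xi:=u(T,B_T)+\int_0^Tg(t,B_t)dt$, with $g:=-u_t-G_A(u_{xx}-R_Au_x^2)-H(u_x)$. This is a static portfolio, and $u$ is the Agent's value before $T$. Under any measure in $\mathcal P_P^{a^\xi}$, the process $M_t:=v(t,B_t)-\int_0^tg\,ds$ has drift at least $R_P\widehat\alpha_tv_x^2/2$. So $e^{-R_PM}$ is a supermartingale. Since $M_T\le B_T-\xi$, the claim follows. ∎

Suppose now that $\Theta:=\Theta(\overline\alpha^A)$ is finite. Put $\sigma:=\Theta/\overline\alpha^A>2$, and compute $z^\star$ at $(\overline\alpha^A,\Theta)$. For $\delta\in(0,1)$ and $\varepsilon:=\delta^5$, define
$$
h_0(y):=\varepsilon\log(1+e^{-y/\varepsilon}),\qquad z_0:=z^\star+\sigma(1-z^\star),\qquad \Lambda_0:=L(\overline\alpha^A,\Theta),
$$
$$
h_1(y):=\sqrt{\cos^2y+\varepsilon^2},\qquad z_1:=0,\qquad \Lambda_1:=0,
$$
and, for $j=0,1$,
$$
U_j(y):=z_jy+\frac\sigma{R_P}\log h_j(y),\qquad V_j(y):=-\frac1{R_P}\log\big(h_j(y)+\delta\big).
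$$
For fixed $\delta$, all derivatives of $U_j$ and $V_j$ of positive order are bounded. The associated contracts fine the Agent heavily where $h_j$ is very small. The next lemma is proved in the Appendix.

**Lemma 4.2.** *Let $I=\mathbb R$ and $\Theta<\infty$. For $j=0,1$,*
$$
\liminf_{\delta\to0}\ \inf_{y\in\mathbb R}\Big\{\mathcal H[U_j,V_j]+2\Lambda_j(1-U_j'-V_j')\Big\}\ge\Lambda_j+j\,\frac{\underline\alpha^P-\Theta}{2R_P}.
$$

### 4.2 Degeneracy

**Theorem 4.1.** *Let $I=\mathbb R$ and $\underline\alpha^P>\Theta(\overline\alpha^A)$. Then $\mathcal V_T=+\infty$ for every $T>0$.*

*Proof.* By Lemma 4.2, we can fix $\delta$ so that $\mathcal H[U_1,V_1]\ge2\eta$ for some $\eta>0$. The functions $U_1,V_1$ are periodic, hence bounded. Set
$$
u:=U_1(Nx),\qquad v:=x+V_1(Nx)+\eta N^2(T-t)-\max(U_1+V_1).
$$
Then $\mathcal H[u,v]=N^2\mathcal H[U_1,V_1](Nx)+O(N)$, uniformly in $x$. For large $N$, Lemma 4.1 gives $\mathcal V_T\ge\eta N^2T-C$. ∎

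Under a stronger condition, and for single priors, one maturity suffices. The proof is in the Appendix.

**Theorem 4.2.** *Let $I=\mathbb R$, $D_A=\{\alpha\}$, $D_P=\{\beta\}$ and $T>0$. Suppose that*
$$
\beta-3\alpha>k\alpha(\alpha+\beta)(R_A+R_P). \tag{4.1}
$$
*Then there are $\varepsilon,\eta>0$ and integers $N_1<N_2<\cdots$ such that*
$$
\mathcal V\Big(\varepsilon\sum_{j=1}^n\cos(N_jB_T)\Big)\ge\mathcal V(0)+n\eta\qquad\text{for all }n\ge1 .
$$

### 4.3 The non-degenerate regimes

**Theorem 4.3.** *Let $I=\mathbb R$, let Assumption 2.1 hold, and write $\Theta=\Theta(\overline\alpha^A)$. The following bounds hold for all $T\ge1$.*

*(i) If $\overline\alpha^P<\Theta$, then*
$$
\big|\mathcal V_T-L(\overline\alpha^A,\overline\alpha^P)\,T-\kappa(\overline\alpha^A,\overline\alpha^P)\log T\big|\le C .
$$

*(ii) If $\underline\alpha^P\le\Theta\le\overline\alpha^P$, then*
$$
-C\le\mathcal V_T-L(\overline\alpha^A,\Theta)\,T\le\kappa(\overline\alpha^A,\Theta)\log T+C .
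$$

*In particular, $\mathcal V_T=+\infty$ if and only if $\underline\alpha^P>\Theta$.*

*Proof.* The upper bounds follow from Lemma 3.1(ii) and Proposition 3.1, applied to $(\alpha,\beta)=(\overline\alpha^A,\overline\alpha^P\wedge\Theta)$. The last assertion then follows from Theorem 4.1.

*Lower bound in (i).* Here $(\alpha,\beta)=(\overline\alpha^A,\overline\alpha^P)$. If $\alpha=\beta$, then $\kappa=0$ and the linear contract suffices. Otherwise, since $d>0$, we can define $p_A,p_P$ by
$$
\alpha p_A+\beta p_P=2\kappa,\qquad p_A+p_P=X_0:=-2\kappa\sqrt{m/d}<0 .
$$
By (3.2), $F(p_A,p_P)=X_0/2$.

Fix $\varepsilon>0$ with $\varepsilon(|p_A|+|p_P|)\le\frac12\min(z^\star,1-z^\star)$, and let $K:=2\kappa/(\varepsilon^2|X_0|)$. Let $\varrho$ solve $\varrho'=1+K/\varrho$ with $\varrho(0)>0$, and put
$$
\varphi(t,y):=\varepsilon^2\varrho(t)\log\cosh\frac y{\varepsilon\varrho(t)} .
$$
The inequality $s\tanh s-\log\cosh s\ge\frac12\tanh^2s$ follows by differentiation. Hence
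$$
|\varphi_y|\le\varepsilon,\qquad\varphi_{yy}=\frac1\varrho\Big(1-\frac{\varphi_y^2}{\varepsilon^2}\Big),\qquad\varphi_t\le-\frac{\varrho'}2\varphi_y^2 .
$$
With $y:=x-2Lt$, define
$$
u:=z^\star y+p_A\varphi,\qquad v:=(1-z^\star)y+p_P\varphi+2Lt+L(T-t)+\kappa\int_t^T\frac{ds}{\varrho(s)} .
$$
Both $u_x$ and $v_x$ stay in a fixed compact subset of $(0,1)$. We can therefore choose $\varrho(0)$, independently of $T$, so large that $u_{xx}\le R_Au_x^2$ and $v_{xx}\le R_Pv_x^2$ everywhere. The minima in $G_A$ and $G_P$ are then attained at $\alpha$ and $\beta$. By (2.2),
$$
(u+v)_t+\mathcal H[u,v]=X_0\Big(\varphi_t+\frac12\varphi_y^2\Big)+\kappa\Big(\varphi_{yy}-\frac1\varrho\Big)\ge\varphi_y^2\Big(\frac{|X_0|}2(\varrho'-1)-\frac\kappa{\varepsilon^2\varrho}\Big)=0 .
$$
Moreover $(u+v)(T,x)=x+X_0\varphi\le x$, and
$$
\int_0^T\frac{ds}{\varrho(s)}=\log\frac{\varrho(T)+K}{\varrho(0)+K}\ge\log T-C .
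$$
Lemma 4.1 gives the lower bound.

*Lower bound in (ii).* We have
$$
U_0(y)+V_0(y)-y\le(z_0-1)y+\frac{\sigma-1}{R_P}\log h_0(y),
$$
with $z_0>1$ and $\sigma>1$. Also $h_0(y)\le1+|y|$ for $y\le0$, and $h_0(y)\le e^{-y/\varepsilon}$ for $y\ge0$. The right side is thus at most a constant $C_1$, uniformly in small $\delta$.

Choose $y_0$ with $x-y_0\le-1$ on the support of $\nu$. At these points $1\le h_0(x-y_0)\le C$, so $U_0$ and $V_0$ are bounded there uniformly in $\delta$. With $y:=x-y_0-2\Lambda_0t$, set
$$
u:=U_0(y),\qquad v:=V_0(y)+y_0+2\Lambda_0t+\Big(\Lambda_0-\frac1T\Big)(T-t)-C_1 .
$$
Then $(u+v)(T,x)\le x$, and
$$
(u+v)_t+\mathcal H[u,v]=\mathcal H[U_0,V_0]+2\Lambda_0(1-U_0'-V_0')-\Lambda_0+\frac1T .
$$
By Lemma 4.2, this is non-negative when $\delta$ is small enough, depending on $T$. Lemma 4.1 gives $\mathcal V_T\ge\Lambda_0T-C$. ∎

**Remark 4.1.** Let $I=\mathbb R$, $\nu=\delta_0$, $D_A=\{\alpha\}$ and $D_P=\{\beta\}$, with $\beta\ne\alpha$ and $\beta<\Theta(\alpha)$. The construction in (i) then needs no restriction on $\varepsilon$ or $\varrho(0)$. Letting $\varepsilon\to\infty$ and $\varrho(0)\to0$ gives $\mathcal V_T=+\infty$. Options of vanishing maturity, struck near a known initial output, reveal the initial variance. Assumption 2.1 excludes this source of degeneracy.

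### 4.4 The loss, including bounded efforts

**Theorem 4.4.** *Let $I=\mathbb R$, or $I=[0,a_{\max}]$ with $a_{\max}\ge1/k$. Suppose that $D_A\cap D_P\ne\emptyset$ and $\overline\alpha^A\ne\overline\alpha^P$. Then*
$$
\limsup_{T\to\infty}\frac{\mathcal V_T}T<L(\alpha_*,\alpha_*),
$$
*so that static portfolios lose an amount of order $T$ relative to (2.3). If in addition $(\overline\alpha^A,\overline\alpha^P)$ satisfies (3.3), then $\mathcal V_T=L(\overline\alpha^A,\overline\alpha^P)T+O(\log T)$.*

*Proof.* The number $\alpha_*$ belongs to both intervals. For small $\varepsilon>0$, one of the pairs $(\alpha_*,\alpha_*+\varepsilon)$ and $(\alpha_*+\varepsilon,\alpha_*)$ lies in $D_A\times D_P$ and satisfies (3.3). Lemma 3.1(iii), Proposition 3.1 and the strict monotonicity of $L$ give the first claim. For the second, apply the same results to $(\overline\alpha^A,\overline\alpha^P)$, and use the linear contract for the lower bound. ∎

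### 4.5 Comments

The loss can exceed the whole surplus. Take $I=\mathbb R$, $\nu=\delta_0$, $k=R_A=R_P=1$, $D_A=[1,\frac32]$ and $D_P=[1,3]$. The contract of [16] has value $T/32$, whereas Theorem 4.3(i) gives $\mathcal V_T=-T/22+O(\log T)$.

In regime (ii), the contract fines the Agent when the output passes a cap that moves linearly in time. Below the cap, the Principal's continuation utility is almost affine in the output. She is therefore almost indifferent to the variance, which explains why the growth rate no longer depends on $\overline\alpha^P$.

With the quadratic variation, any two disjoint intervals produce degeneracy, in either order. Under the hypotheses of Theorem 4.3, static portfolios require $\underline\alpha^P>\Theta>2\overline\alpha^A$. They never produce it when $kR_A\overline\alpha^A\ge1$.

Effort is essential in Theorem 4.2. With effort frozen at zero, the two laws of $B_T$ are equivalent, and Hölder's inequality bounds the value of all terminal claims. With effort, each cosine induces a short burst of steering just before $T$. The Agent values this opportunity more than the Principal expects it to cost her. Widely separated frequencies act on different time scales, so their gains add up.

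## 5 Possible extensions and comparison with the literature

### 5.1 What remains open

The constructions in Theorems 4.1, 4.2 and 4.3(ii) use large efforts of both signs. For $I=[0,a_{\max}]$ and distinct upper ends, Theorem 4.4 identifies the growth rate only under (3.3). We do not determine the second-order term in Theorem 4.3(ii), and we do not treat learning.

For terminal claims, the exact degeneracy threshold is also open. Take single priors, $I=\mathbb R$, $T\ge1$ and a bounded initial density. As the risk aversions vanish, our conditions tend to $\beta\le2\alpha$ for a finite value and $\beta>3\alpha$ for an infinite one.

Claims involving two dates jointly, such as forward-start options, are outside (1.1). So is the replication $\langle B\rangle_T=B_T^2-B_0^2-2\int_0^TB_tdB_t$, the arithmetic form of the classical variance hedge [5]. Theorem 4.4 shows that its dynamic part cannot be replaced by further static options.

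### 5.2 Earlier work

The model and the benchmark (2.3) are due to [16]. The contracts of [13, 19] retain the quadratic variation. Under volatility control, Cvitanić, Possamaï and Touzi [10] compare such contracts numerically with contracts linear in the output. Chiusolo and Hubert [6], and Chiusolo, Hubert, Possamaï and Touzi [7], study when linear dependence on the quadratic variation is insufficient. Gains from disagreement appear in Adrian and Westerfield [1], for beliefs about the drift, and in Gervais, Heaton and Odean [11], for overconfident managers. We know of no earlier bound over all static portfolios in the model of [16].

Several of our tools are classical. Exponential functionals for systems with unequal diffusivities are used in reaction–diffusion theory, for instance by Barabanova [4]. The Gaussian weight follows Aronson [3], and Step 3 of Proposition 3.1 adapts the iteration behind local maximum principles of Moser's type [18]. The use of heavy fines goes back to Mirrlees [17]. The superposition of frequencies is the usual lacunary construction.

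## A Appendix

**Proof of Proposition 2.1.** We use the following standard facts. Let $\mathcal F(p,\gamma)$ be Lipschitz, and concave and uniformly increasing in $\gamma$. For Lipschitz terminal data and $g$ as in Section 2.2, the equation $w_t+\mathcal F(w_x,w_{xx})+g=0$ has a continuous viscosity solution of linear growth, and comparison holds in this class [8, 12]. Before the terminal time, the solution is $C^{1,2}$ with locally Hölder derivatives [9, 20].

Truncate $u_x$ in (2.1) at a level above $K:=\sum_i\operatorname{Lip}f_i+T\operatorname{Lip}_xg$, and solve backwards on the strips. Comparison with spatial translates gives $|u_x|\le K$, so the truncation is inactive.

For an effort $a$, let $M_t:=u(t,B_t)+\xi_{(0,t]}-\int_0^t\frac k2a_s^2ds$ and $\Gamma:=u_{xx}-R_Au_x^2$. The process $M$ is continuous, and under any measure in $\mathcal P_A^a$ its drift is
$$
\frac{R_A\widehat\alpha}2u_x^2+\Big(\frac{\widehat\alpha}2\Gamma-G_A(\Gamma)\Big)-\Big(H(u_x)-au_x+\frac k2a^2\Big).
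$$
Both brackets are non-negative. For $a=a^\xi$ the second vanishes, so $e^{-R_AM}$ is a supermartingale under every prior.

For arbitrary $a$, choose the feedback variance which makes the first bracket vanish. A corresponding law exists, because a stochastic differential equation with bounded measurable coefficients and uniformly positive variance has a weak solution [15, Section 2.6]. As $u_x$ is bounded, $e^{-R_AM}$ is then a submartingale. The same argument applies from every $(t,x)$. It identifies $u$ with the Agent's value, and so also proves uniqueness. ∎

**Proof of Lemma 4.2.** We drop the index $j$ from $h,U,V,\Lambda$. Let $\alpha:=\overline\alpha^A$, and let $F$ correspond to $(\alpha,\Theta)$. Put
$$
\ell:=\frac{h'}h,\qquad J:=\frac{h''}h+j,\qquad\theta:=\frac h{h+\delta}.
$$
We first check that $J\ge0$ and that, as $\delta\to0$,
$$
\sup_{\{h\ge\delta^2\}}J\longrightarrow0,\qquad\inf_{\{h\le\sqrt\delta\}}(\ell^2+J)\longrightarrow\infty. \tag{A.1}
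$$
For $j=0$, we have $h'=-(1-e^{-h/\varepsilon})$. Thus $(h+\varepsilon)^{-1}\le|\ell|\le\varepsilon^{-1}$ and $J=\varepsilon^{-1}e^{-h/\varepsilon}|\ell|$. For $j=1$, differentiation gives $J=\varepsilon^2(1+\varepsilon^2)h^{-4}$ and $\ell^2+J=(1+2\varepsilon^2)h^{-2}-1$. Since $\varepsilon=\delta^5$, (A.1) holds in both cases.

Let $Z:=U'=z_j+\sigma\ell/R_P$ and $W:=-\ell/R_P$. Since $d=0$, (3.2) gives $F(\sigma,-1)=0$. For $j=1$, the vector $(Z,W)$ is a multiple of $(\sigma,-1)$. For $j=0$, it differs from $(z^\star,1-z^\star)$ by such a multiple. Using (2.2) in the latter case, we get in both cases
$$
F(Z,W)=\Lambda+2\Lambda(Z+W-1). \tag{A.2}
$$
We also have
$$
U''=\frac\sigma{R_P}(J-j-\ell^2),\qquad V'=\theta W,\qquad V''-R_P(V')^2=\frac\theta{R_P}(j-J).
$$
For $s,s'\ge0$, we have $2G_\Psi(s-s')\ge\underline\alpha^\Psi s-\overline\alpha^\Psi s'$. Since $\alpha\sigma=\Theta$, it follows that
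$$
G_A(U''-R_AZ^2)+\frac{Z^2}{2k}+\frac{ZW}k\ge F(Z,W)+\frac{\underline\alpha^A\sigma J-\Theta j}{2R_P},
$$
$$
G_P\big(V''-R_P(V')^2\big)\ge\frac\theta{2R_P}\big(\underline\alpha^Pj-\overline\alpha^PJ\big).
$$
Adding these inequalities and using (A.2) gives
$$
\mathcal H[U,V]+2\Lambda(1-U'-V')\ge\Lambda+j\frac{\underline\alpha^P-\Theta}{2R_P}+\mathcal R,
$$
where
$$
\mathcal R:=(1-\theta)Q(\ell)+\frac J{2R_P}\big(\underline\alpha^A\sigma-\overline\alpha^P\theta\big),\qquad Q(\ell):=\Big(2\Lambda-\frac Zk\Big)W-\frac{\underline\alpha^Pj}{2R_P}.
$$
The polynomial $Q$ is quadratic in $\ell$, does not depend on $\delta$, and has leading coefficient $\sigma/(kR_P^2)>0$. We apply (A.1) in three regions, with all estimates uniform in $y$.

- If $h\ge\sqrt\delta$, then $1-\theta\le\sqrt\delta$ and $J=o(1)$. Since $Q$ is bounded below, $\mathcal R\ge-o(1)$.
- If $\delta^2\le h\le\sqrt\delta$, then $J=o(1)$ and $\ell^2\to\infty$. So $Q(\ell)\ge0$ for small $\delta$, and $\mathcal R\ge-o(1)$.
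- If $h\le\delta^2$, then $\theta\le\delta$. For small $\delta$, $\mathcal R\ge C^{-1}(\ell^2+J)-C$, which tends to $+\infty$.

This proves the lemma. ∎

**Proof of Theorem 4.2.** Condition (4.1) implies $\beta>\alpha$ and $c>0$.

*Step 1: one frequency.* Consider the $2\pi$-periodic system
$$
U_s=\frac\alpha2U_{yy}+\frac c2U_y^2,\qquad V_s=\frac\beta2V_{yy}+\frac1kU_yV_y-\frac{R_P\beta}2V_y^2,\qquad U(0,y)=-V(0,y)=\varepsilon\cos y .
$$
Let $\mu:=\alpha/4$. Both periodic heat semigroups $\mathsf T_s$ satisfy
$$
\|\partial_y\mathsf T_s\phi\|_\infty\le Cs^{-1/2}e^{-\mu s}\|\phi\|_\infty .
$$
Moreover $\int_0^s(s-r)^{-1/2}e^{-\mu(s-r)}e^{-2\mu r}dr\le Ce^{-\mu s}$. For small $\varepsilon$, Duhamel's formula for $(U_y,V_y)$ is therefore a contraction on a ball of radius $O(\varepsilon)$ for the norm $\sup_se^{\mu s}\|\cdot\|_\infty$. We obtain a global solution, smooth by parabolic regularity, with
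$$
U_y=-\varepsilon e^{-\alpha s/2}\sin y+O(\varepsilon^2e^{-\mu s}),\qquad V_y=\varepsilon e^{-\beta s/2}\sin y+O(\varepsilon^2e^{-\mu s}).
$$
Averaging the equations over a period shows that $U$ and $V$ converge uniformly to constants $\bar U$ and $\bar V$ as $s\to\infty$, and that
$$
\bar U+\bar V=\int_0^\infty\frac1{2\pi}\int_0^{2\pi}F(U_y,V_y)\,dy\,ds=\frac{\varepsilon^2}4\Big(\frac{\beta-3\alpha}{k\alpha(\alpha+\beta)}-R_A-R_P\Big)+O(\varepsilon^3).
$$
By (4.1), we can fix $\varepsilon$ so that $2\eta:=\bar U+\bar V>0$.

*Step 2: adding a frequency.* Let $f$ be a trigonometric polynomial, and let $f^N:=f+\varepsilon\cos(N\cdot)$ for an integer $N$. We claim that
$$
\liminf_{N\to\infty}\mathcal V\big(f^N(B_T)\big)\ge\mathcal V\big(f(B_T)\big)+2\eta. \tag{A.3}
$$
In this step, constants may depend on $f$ and $T$, but not on $N$.

Let $(u,v)$ and $(u^N,v^N)$ be the two parties' continuation values for $f$ and $f^N$, as functions of the time to maturity $\tau$ and of $x$. They solve the equations of Step 1, with initial data $(f,x-f)$ and $(f^N,x-f^N)$. The functions $u$ and $v-x$ are smooth and periodic. Put $U^N:=U(N^2\tau,Nx)$ and $V^N:=V(N^2\tau,Nx)$. Then
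$$
|U_x^N|+|V_x^N|\le Cp_N(\tau),\qquad p_N(\tau):=Ne^{-\mu N^2\tau}.
$$

The functions $\phi:=e^{cu/\alpha}$, $\psi:=e^{cU^N/\alpha}$ and $\phi^N:=e^{cu^N/\alpha}$ solve the heat equation with variance $\alpha$. They are bounded above and away from zero, uniformly in $N$. The difference $\Delta:=\phi^N-\phi\psi$ vanishes at $\tau=0$ and satisfies $\Delta_\tau-\frac\alpha2\Delta_{xx}=\alpha\phi_x\psi_x$. Hence
$$
|\Delta|\le\frac CN,\qquad|\Delta_x|\le Cq_N(\tau),\qquad q_N(\tau):=\int_0^\tau\frac{p_N(s)}{\sqrt{\tau-s}}\,ds .
$$
Here $q_N\le C$ and $\int_0^T(p_N+q_N)d\tau\le C/N$. It follows that
$$
\rho:=u^N-u-U^N=\frac\alpha c\log\Big(1+\frac\Delta{\phi\psi}\Big)
$$
satisfies $|\rho|\le C/N$ and $|\rho_x|\le C\big(q_N+(1+p_N)/N\big)\le C$.

The function $v+V^N$ has the same initial value as $v^N$. It solves the equation of $v^N$ up to the error
$$
\frac1k\Big(u_xV_x^N+U_x^Nv_x+\rho_x(v_x+V_x^N)\Big)-R_P\beta\,v_xV_x^N .
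$$
The absolute value of this error is at most $C(p_N+q_N+1/N)$, whose integral over $[0,T]$ is $O(1/N)$. The supermartingale argument of Lemma 4.1 then gives $v^N\ge v+V^N-C/N$. At $\tau=T$, we thus have, uniformly in $x$,
$$
u^N=u+\bar U+o(1),\qquad v^N\ge v+\bar V-o(1).
$$
This proves (A.3). Starting from $f=0$, we choose the integers $N_j$ one after another so that each adds at least $\eta$ to the value. ∎
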